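# Beyond the Sample-Count Floor: The Minimax Cost of Curvature in Federated Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A server tracks the minimizer of a convex, $L$-smooth average of drifting client objectives. Dorn et al. (2026) give each client its own data window, but every window must hold one sample per gradient round. After tuning, this floor adds an error proportional to $L^{1/3}$. We ask whether curvature has to cost anything when raw data can be pooled and computation is free.

Let $\alpha_m$ be the weighted drift of client $m$ per arriving sample, and let $D$ be the diameter of the domain. When the gradient bound is inactive, we show that the optimal dimension-free replacement for the floor term $D(LD)^{1/3}\|\alpha\|_1^{2/3}$ is
$$
D\|\alpha\|_1+D(LD)^{1/5}\|\alpha\|_2^{4/5}.
$$
It is attained by a layered memory that turns staleness into centered noise. The matching lower bound holds for every causal rule and every positive noise level. If each sample loss is convex, and not only the expected loss, the curvature term disappears. In both cases we determine the minimax error at a given time, up to universal constants, jointly in all parameters of the model.

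## 1 Introduction

In a large federation, a single client may need very little history. Its noise is averaged away by the other clients, so the statistically best window can contain only a few observations. An iterative solver needs more. If the variance of a gradient is controlled only at points chosen independently of the sample, each round needs unused data. A more curved objective requires more rounds, and the extra samples can only come from further in the past.

**The question.** We work in the model of Dorn et al. (2026). Client $m$ has weight $w_m$, arrival rate $\lambda_m$, gradient noise $\sigma_m$, and drift speed $\gamma_m$. The server may collect every sample, evaluate it anywhere, and compute without charge. Does the best possible tracking error still depend on the smoothness constant, and if so, how?

**The existing guarantee.** Write $\alpha_m=w_m\gamma_m/\lambda_m$, $A_1=\|\alpha\|_1$, and $A_2=\|\alpha\|_2$. With $K$ rounds per solve and raw-data uploads, Corollary 4.2 of Dorn et al. gives a long-run error of order
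$$
D\bigl(\mathcal H+\bar\gamma\tau+LD/K^2+KA_1\bigr).\tag{1}
$$
Here $\mathcal H$ is their balance between noise and drift, and $\bar\gamma\tau$ is the drift during one synchronization. The best $K$ turns the last two terms into $A_1+(LD)^{1/3}A_1^{2/3}$. Their lower bounds use linear losses, and they compare the two sides in a regime where these terms are at most of order $\mathcal H$.

**Contributions.**

1. **Staleness as noise.** Random corrections from recent samples remove almost all the bias of old ones. The charge $KA_1$ in (1) becomes $A_1+\sqrt K A_2$, and the cube root of $L$ becomes a fifth root (Theorem 4.2).
2. **No curvature cost for convex samples.** If every sample loss is convex, the error is $O(D(\mathcal H+\bar\gamma\tau+A_1))$ for all $L$ (Theorem 4.3).
3. **Matching lower bounds.** Both guarantees are minimax optimal for the error at a given time. Every term other than $\mathcal H$ is also shown necessary for the time-averaged error (Theorem 5.1).
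4. **Consequences for windows.** The cube root is a real loss of the window algorithm. When curvature dominates, an optimal rule must look far back at every client, however quickly that client drifts (Propositions 5.2 and 5.3).

## 2 Related work

The closest work is Dorn et al. (2026). We take from it the model, the quantity $\mathcal H$, the shape of the ideal windows, and the device of resetting each solve.

**Learning under drift.** Balances between drift and sampling noise appear in Besbes et al. (2015), Cutler et al. (2023), and Huang and Wang (2023). Khodadadian (2026) studies drifting affine fixed points. The curvature term found here has a different origin: it does not decrease as the noise level tends to zero.

**Debiasing and localization.** Our gradient estimator is a randomized telescoping sum, as in multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Such sums have been used in optimization with levels indexed by inner accuracy (Asi et al., 2021) or batch length (Dorfman and Levy, 2022). Our levels are sample ages, and the accurate levels have a finite supply that can run out. The accelerated solver is of the type introduced by Lan (2012). Our method for convex samples adapts recursive regularization and localization (Allen-Zhu, 2018; Foster et al., 2019; Feldman et al., 2020; Davis et al., 2021) by ordering the batches from newest to oldest.

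**Lower bounds.** Foster et al. (2019) distinguish gradient queries from access to whole sample functions. For finding stationary points with convex sample losses, they show that whole-function access reduces the dependence on smoothness to a polylogarithm. Query lower bounds such as those of Arjevani et al. (2023) limit the evaluations per sample, so they do not apply to our server.

Our hard objective is a smoothed Nemirovski function (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015), which is a zero-chain in the sense of Carmon et al. (2020). Placing components in orthogonal subspaces is standard (see Woodworth and Srebro, 2016). Coordinates missed by every sample were used by Shalev-Shwartz et al. (2009) to defeat empirical minimization.

## 3 Setting

**Objective.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $D$. For positive weights summing to one, put
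$$
F^t=\sum_{m=1}^M w_mf_m^t,\qquad f_m^t(x)=\mathbb E_{\xi\sim\mathcal D_m^t}\ell(x;\xi).
$$
The loss $\ell$ is known and differentiable in $x$. The laws $\mathcal D_m^t$ are unknown and fixed in advance. Every $F^t$ is convex and $L$-smooth, with $\|\nabla F^t\|\le G$ on $\mathcal X$. Individual sample losses may be nonconvex.

**Noise and drift.** Samples are independent, and one that reaches client $m$ at time $s$ has law $\mathcal D_m^s$. For known $\sigma_m,\gamma_m>0$ and each fixed $x\in\mathcal X$, its gradient has mean $\nabla f_m^s(x)$, and
$$
\mathbb E\|\nabla\ell(x;\xi)-\nabla f_m^s(x)\|^2\le\sigma_m^2,\qquad
\|\nabla f_m^t(x)-\nabla f_m^s(x)\|\le\gamma_m|t-s|.
$$

**Arrivals and communication.** We fix a regular schedule: an interval $(s,s+h]$ with $h\ge2/\lambda_m$ contains between $\lambda_mh/2$ and $2\lambda_mh$ arrivals at client $m$. In particular, from time $2i/\lambda_m$ on,
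$$
\text{the $i$ newest samples of client $m$ have age at most }2i/\lambda_m.\tag{2}
$$
A synchronization can carry any amount of data, which becomes usable $\tau\ge0$ time units after it starts.

**Risks.** A causal rule reports $x_t\in\mathcal X$. It may know the loss, the parameters, and the schedule, and it may randomize. Let $\mathrm{Err}_t=\mathbb E[F^t(x_t)-\min_{\mathcal X}F^t]$. Taking $\mathcal X$ to be the centered ball of diameter $D$, define the dimension-free minimax risks
$$
\mathcal R^{\rm pt}=\sup_d\limsup_{t\to\infty}\inf_{\text{rules}}\sup_{\text{instances}}\mathrm{Err}_t,\qquad
\mathcal R^{\rm avg}=\sup_d\limsup_{T\to\infty}\inf_{\text{rules}}\sup_{\text{instances}}\frac1T\int_0^T\mathrm{Err}_t\,dt.
$$
An instance consists of a loss and admissible laws. The subscript $\mathrm{cvx}$ restricts the supremum to losses that are convex in $x$ for every $\xi$. Our upper bounds hold on every domain $\mathcal X$.

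**The quantities in the bounds.** As in Dorn et al., let
$$
a_m=w_m\gamma_m,\quad b_m=\frac{w_m^2\sigma_m^2}{\lambda_m},\quad \bar\gamma=\sum_ma_m,\quad
\mathcal S=\sum_m\sqrt{a_mb_m},\quad \mathcal H=\mathcal S^{2/3}.
$$
The lengths $h_m=\mathcal S^{-1/3}\sqrt{b_m/a_m}$ satisfy $\sum_ma_mh_m=\mathcal H$ and $\sum_mb_m/h_m=\mathcal H^2$.

Recall that $A_1$ and $A_2$ are the $\ell_1$ and $\ell_2$ norms of the vector $\alpha_m=a_m/\lambda_m$. Define
$$
K_\star=\min\Bigl\{\Bigl(\frac{LD}{A_2}\Bigr)^{2/5},\frac G{A_2}\Bigr\},\qquad
\mathcal U=A_2\sqrt{K_\star}=\min\bigl\{(LD)^{1/5}A_2^{4/5},\sqrt{GA_2}\bigr\}.
$$
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

## 4 Layered memory under known drift bounds

Let $n_m$ be the least power of two that is at least $\max\{1,\lambda_mh_m\}$. Then
$$
\sum_m\alpha_mn_m\le2(\mathcal H+A_1),\qquad \sum_m\frac{w_m^2\sigma_m^2}{n_m}\le\mathcal H^2.\tag{3}
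$$
Let $K$ be the least power of two that is at least $\max\{1,K_\star\}$. A client with $n_m<K$ must supply $K$ gradients while incurring only the bias of its $n_m$ newest samples.

### 4.1 Age pools and random corrections

A *layered solve* uses the data that arrived by a time $s\ge s_0:=8\max_m(\max\{K,n_m\}/\lambda_m)$. It starts from a fixed point $x_\circ$ and runs $K$ rounds. At the query $y^k$ it forms $g^k=\sum_mw_mg_m^k$ as follows.

If $n_m\ge K$, divide the $n_m$ newest samples into $K$ equal batches, and let $g_m^k$ be the mean gradient of batch $k$.

If $n_m<K$, put $N_l=2^ln_m$ for $l=0,\dots,\bar l$, where $N_{\bar l}=K$. Going backward in time, place $2N_0$ samples in pool $0$, the next $2N_1$ in pool $1$, and so on. Each round has three steps.

1. Draw a fresh uniform $\omega\in[0,1]$, independently across clients. Level $l$ is *active* if $\omega\le p_l:=N_l/K$.
2. Let $j(l)$ be the first nonempty pool with index at least $l$. Let $z_l$ be the gradient at $y^k$ of the newest sample in that pool. Return
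$$
g_m^k=z_{\bar l}+\sum_{l<\bar l}\frac{\mathbf 1\{\omega\le p_l\}}{p_l}(z_l-z_{l+1}).\tag{4}
$$
3. Remove the newest sample from every active nonempty pool.

The last pool is always active and never empties. If a level is active, so are all higher levels. Hence every sample that enters (4) is removed and is used only once in the solve. The next solve rebuilds the pools.

**Lemma 4.1 (The layered oracle).** *There is a filtration $(\mathcal F_k)$ for which $g^k$ is $\mathcal F_k$-measurable and, for queries determined by the earlier responses,*
$$
g^k=\nabla F^s(y^k)+\delta_k+\varepsilon_k,\qquad
\|\delta_k\|_{L^2}\le B,\quad \mathbb E[\varepsilon_k\mid\mathcal F_{k-1}]=0,\quad \mathbb E\|\varepsilon_k\|^2\le V,
$$
*where*
$$
B=64\sum_m\alpha_mn_m,\qquad V=\sum_m\Bigl(8w_m\sigma_m\sqrt{K/n_m}+530\,\alpha_mK\Bigr)^2 .
$$

The oldest samples are stale by about $K\alpha_m$, but this amount now appears only in the variance. It therefore averages out over both rounds and clients, leaving $\sqrt KA_2$.

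### 4.2 Tracking guarantees

If $K_\star=(LD/A_2)^{2/5}$, the solve feeds $g^k$ to an accelerated method. Otherwise it uses averaged projected SGD. Both are specified in Lemma A.1.

For $\tau>0$, clients upload their data in consecutive synchronizations. The server solves each upload on receipt and reports the result until the next one. For $\tau=0$, it solves after each arrival.

**Theorem 4.2 (Layered refresh).** *On every admissible instance and for every $t\ge s_0+2\tau$,*
$$
\mathrm{Err}_t\lesssim D\min\{G,\ \mathcal H+\bar\gamma\tau+A_1+\mathcal U\}.
$$
*The average over $[0,T]$ obeys the same bound with the additional term $GD(s_0+2\tau)/T$.*

For example, take $M$ equally weighted clients with common parameters, $\rho=\gamma/\lambda$, $\tau=0$, and $G$ large. After division by $D$, the optimized bound (1) and Theorem 4.2 read
$$
\Bigl(\frac{\sigma^2\rho}M\Bigr)^{1/3}+\rho+(LD\rho^2)^{1/3}
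\qquad\text{and}\qquad
\Bigl(\frac{\sigma^2\rho}M\Bigr)^{1/3}+\rho+\Bigl(\frac{LD\rho^4}{M^2}\Bigr)^{1/5}.
$$
Adding clients leaves the first curvature term unchanged and drives the second to zero.

With convex sample losses, each batch can support a full proximal step.

**Theorem 4.3 (Convex sample losses).** *Suppose every $\ell(\cdot;\xi)$ is convex. There is a rule, using the $O\bigl(n_m\log(2+G/(\mathcal H+A_1))\bigr)$ newest uploaded samples of client $m$, such that after a start-up time depending only on the public parameters,*
$$
\mathrm{Err}_t\lesssim D\min\{G,\ \mathcal H+\bar\gamma\tau+A_1\}.
$$

The rule takes batches from newest to oldest and doubles its regularization at each step. Staleness grows linearly along this sequence, while its influence decays geometrically. Appendix A contains the proofs for this section.

## 5 Is the curvature term necessary?

### 5.1 The minimax rate

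**Theorem 5.1 (Minimax tracking error).** *For all parameters and every regular schedule,*
$$
\mathcal R^{\rm pt}\asymp D\min\{G,\ \mathcal H+\bar\gamma\tau+A_1+\mathcal U\},\qquad
\mathcal R^{\rm pt}_{\rm cvx}\asymp D\min\{G,\ \mathcal H+\bar\gamma\tau+A_1\}.
$$
*For $\mathcal R^{\rm avg}$ and $\mathcal R^{\rm avg}_{\rm cvx}$, the respective upper bounds hold as stated, and the lower bounds hold with $\mathcal H$ deleted. In all the hard instances, every client objective $f_m^t$ is convex.*

The time-averaged risk is thus determined whenever $\mathcal H$ is at most a constant times the other terms. Under its hypotheses, Corollary 5.1 of Dorn et al. adds a lower bound of order $D\mathcal H/J^{1/6}$, where $J$ counts dyadic memory scales.

**The hard instance.** Each client controls its own block of coordinates. There it repeatedly fades a new chain function of length about $K_\star$ in and out. The drift bound allows a gradient of order $K_\star\alpha_m$ within one cycle. The sample losses are designed so that the observations from one cycle, even when inspected in full, do not reveal the last direction of the chain.

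### 5.2 Consequences for windows

**Proposition 5.2 (The window algorithm pays the cube root).** *Run Algorithm 1 of Dorn et al. on the ball, with consecutive batches taken oldest first. For every admissible choice of rounds, windows, stride, and reset point,*
$$
\limsup_{t\to\infty}\sup_{\text{instances}}\mathrm{Err}_t\gtrsim D\min\{G,(LD)^{1/3}A_1^{2/3}\}.
$$
*This holds already for noiseless linear losses.*

**Proposition 5.3 (Every client needs a long memory).** *Suppose that, for some client, each report depends on that client's data only through its $n\ge1$ newest usable samples. In sufficiently high dimension, the worst-case error of the rule, at any time or on average, is at least a constant times*
$$
D\min\{LD/n^2,\ G/\sqrt n\}\ \ge\ D\,\mathcal U\min\{(K_\star/n)^2,(K_\star/n)^{1/2}\}.
$$

An error of order $D\mathcal U$ therefore requires a history of order $K_\star$ samples at every client. When $LD/A_1$ and $G$ are large, this exceeds the tuned floor $(LD/A_1)^{1/3}$ in (1). The optimal rule looks further back and still suffers less from staleness.

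## 6 Conclusion and limitations

When convexity holds only in expectation, curvature limits tracking even for a server with all the data and unlimited computation. Its cost is a fifth root of $L$, and it depends on the Euclidean norm of the drifts per sample. Convex sample losses remove this cost.

The curvature lower bound concerns dimension-free guarantees. Its dimension is at least doubly exponential in $K_\star$, and its sample losses can be far less smooth than their mean. We do not determine the rate in a prescribed dimension or under a smoothness bound on each sample. We leave the time-averaged lower bound for $\mathcal H$ as Dorn et al. proved it. Both methods need the drift bounds as inputs. If gradients are exchanged instead of raw samples, the layered solve pays $\bar\gamma K\tau$ in place of $\bar\gamma\tau$.

## Appendix A. Proofs for layered memory

### A.1 Proof of Lemma 4.1

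Let $\mathcal F_k$ be generated by the coins of rounds $1,\dots,k$ of the current solve and by the samples used or removed in those rounds. The coins alone decide which samples these are. Given $\mathcal F_{k-1}$, the query is therefore fixed, and the remaining samples are independent with their original laws. We never condition on other solves.

Fix a client and put $\rho=\gamma_m/\lambda_m$. If $n_m\ge K$, then by (2) the conditional bias of $g_m^k$ is at most $2\rho n_m$. Its conditional variance is at most $K\sigma_m^2/n_m$. Now suppose $n_m<K$.

*Step 1: ages.* Pools $0,\dots,j$ initially hold fewer than $4N_j$ samples. By (2), every sample in pool $j$ has gradient bias at most $8\rho N_j$ relative to $\nabla f_m^s$.

*Step 2: empty pools.* The number of activations of level $j$ in $K$ rounds is binomial with mean $N_j$. By Chernoff's bound, pool $j$ is empty at a given round with probability at most $e^{-N_j/3}$. Since $j(l)=j+1>l$ requires pool $j$ to be empty,
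$$
\mathbb E N_{j(l)}^2\le N_l^2+4\sum_{i\ge0}4^ie^{-2^i/3}\le N_l^2+52\le64N_l^2 .
$$
Thus the conditional bias of $z_l$ has $L^2$ norm at most $64\rho N_l$, and
$$
\|z_l-\nabla f_m^s(y^k)\|_{L^2}\le\sigma_m+64\rho N_l.\tag{5}
$$

*Step 3: bias.* The current coin is independent of the past and of all the $z_l$. Averaging (4) over it telescopes to $z_0$. The conditional bias of $g_m^k$ is therefore that of $z_0$, whose $L^2$ norm is at most $64\rho n_m$.

*Step 4: variance.* The multiplier of level $l$ in (4) has $L^2$ norm $\sqrt{K/N_l}$. By (5), independence of the coin, and geometric summation,
$$
\begin{aligned}
\|g_m^k-\nabla f_m^s(y^k)\|_{L^2}
&\le\sigma_m+64\rho K+\sum_{l<\bar l}\sqrt{K/N_l}\,(2\sigma_m+192\rho N_l)\\
&\le8\sigma_m\sqrt{K/n_m}+530\rho K .
\end{aligned}
$$
Conditional centering does not increase this norm.

Finally, the weighted biases add by the triangle inequality. The centered errors are conditionally independent across clients, so their second moments add. Using $w_m\rho=\alpha_m$ gives $B$ and $V$. ∎

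### A.2 The solvers

Part (a) below is the argument of Dorn et al. (Lemma C.1), with moment bounds in place of almost-sure bounds.

**Lemma A.1.** *Let $F=F^s$, and let the oracle satisfy Lemma 4.1.*

*(a) Put $x^0=v^0=x_\circ$, $\theta_k=2/(k+1)$, $\eta=\min\{1/(4L),D/\sqrt{K^3V}\}$, and*
$$
y^k=(1-\theta_k)x^{k-1}+\theta_kv^{k-1},\quad v^k=\Pi_{\mathcal X}(v^{k-1}-k\eta g^k),\quad x^k=(1-\theta_k)x^{k-1}+\theta_kv^k.
$$
*The expected gap of $x^K$ is at most $4LD^2/K^2+3D\sqrt{V/K}+DB$.*

*(b) Put $\Gamma=G+B+\sqrt V$, $\eta=D/(\Gamma\sqrt K)$, $y^1=x_\circ$, and $y^{k+1}=\Pi_{\mathcal X}(y^k-\eta g^k)$. The expected gap of $K^{-1}\sum_{k\le K}y^k$ is at most $D\Gamma/\sqrt K+DB$.*

*Proof.* Let $x^\star$ minimize $F$.

(a) Write $E_k=F(x^k)-F(x^\star)$ and $r_k=\|v^k-x^\star\|^2$. Convexity and smoothness give
$$
E_k\le(1-\theta_k)E_{k-1}+\theta_k\langle\nabla F(y^k),v^k-x^\star\rangle+\tfrac12L\theta_k^2\|v^k-v^{k-1}\|^2 .
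$$
The projection gives $2k\eta\langle g^k,v^k-x^\star\rangle\le r_{k-1}-r_k-\|v^k-v^{k-1}\|^2$. We also have $L\theta_k/2\le1/(4k\eta)$ and
$$
-\langle\varepsilon_k,v^k-v^{k-1}\rangle\le k\eta\|\varepsilon_k\|^2+\frac{\|v^k-v^{k-1}\|^2}{4k\eta}.
$$
Together these yield
$$
E_k\le(1-\theta_k)E_{k-1}+\theta_k\Bigl[\frac{r_{k-1}-r_k}{2k\eta}+k\eta\|\varepsilon_k\|^2+D\|\delta_k\|-\langle\varepsilon_k,v^{k-1}-x^\star\rangle\Bigr].
$$
The last inner product has mean zero. Multiplying by $k(k+1)/2$ and summing gives
$$
\mathbb EE_K\le\frac2{K^2}\Bigl(\frac{D^2}{2\eta}+\eta K^3V\Bigr)+DB.
$$
Substituting $\eta$ proves (a).

(b) Nonexpansiveness of the projection gives
$$
\sum_k\langle g^k,y^k-x^\star\rangle\le \frac{D^2}{2\eta}+\frac\eta2\sum_k\|g^k\|^2.
$$
Take expectations, use $\|g^k\|_{L^2}\le\Gamma$, bound each bias term by $DB$, and apply convexity. ∎

### A.3 Proof of Theorem 4.2

By (3) and $K\le2\max\{1,K_\star\}$,
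$$
B\le128(\mathcal H+A_1),\qquad \sqrt{V/K}\le8\mathcal H+530\sqrt KA_2\lesssim\mathcal H+A_1+\mathcal U .
$$
If $K_\star=(LD/A_2)^{2/5}$, then $LD/K^2\le\mathcal U$. Otherwise $K_\star=G/A_2$, and $G/\sqrt K\le\mathcal U$. In either case, Lemma A.1 bounds the expected gap for $F^s$ by a constant times $D(\mathcal H+A_1+\mathcal U)$.

The report at time $t$ is the output of a solve on the data at some time $s\in[t-2\tau,t]$. Since $F^t-F^s$ is $\bar\gamma(t-s)$-Lipschitz, the gap for $F^t$ is larger by at most $2D\bar\gamma\tau$. Every point has gap at most $GD$, which gives the minimum with $G$ and the start-up term. ∎

### A.4 Proof of Theorem 4.3

Fix an upload time $s$. Write $F=F^s$, $\mathcal E=\mathcal H+A_1$, and $\mu_k=2^k\mathcal E/D$. Batch $k$ of client $m$ consists of its samples with recency ranks $(k-1)n_m+1,\dots,kn_m$. Let $\widehat F_k$ be the $w$-weighted sum of the mean losses on these batches. By (2) and (3), at every fixed $x$,
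$$
\|\nabla\widehat F_k(x)-\nabla F(x)\|_{L^2}\le2k\sum_m\alpha_mn_m+\mathcal H\le5k\mathcal E.\tag{6}
$$
Starting from $x^0=x_\circ$, compute
$$
x^k=\operatorname*{arg\,min}_{x\in\mathcal X}\Bigl\{\widehat F_k(x)+\frac{\mu_k}2\|x-x^{k-1}\|^2\Bigr\}.
$$
Let $\bar x^k$ be the same minimizer with $F$ in place of $\widehat F_k$. Adding the two optimality conditions and using monotonicity of $\nabla\widehat F_k$ gives
$$
\mu_k\|x^k-\bar x^k\|\le\|\nabla\widehat F_k(\bar x^k)-\nabla F(\bar x^k)\|.
$$
The point $\bar x^k$ is independent of batch $k$, so (6) implies $\|x^k-\bar x^k\|_{L^2}\le5kD2^{-k}$.

The definitions of $\bar x^1$ and $\bar x^{k+1}$ give
$$
F(\bar x^1)\le\min F+D\mathcal E,\qquad F(\bar x^{k+1})\le F(\bar x^k)+\frac{\mu_{k+1}}2\|\bar x^k-x^k\|^2 .
$$
Since $F$ is $G$-Lipschitz and $\sum_{i\ge1}i^22^{-i}=6$,
$$
\mathbb EF(x^k)-\min F\le D\mathcal E+25D\mathcal E\sum_{i\ge1}i^22^{-i}+5GDk2^{-k}=151D\mathcal E+5GDk2^{-k}.
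$$
Stop at the first $k\ge1$ with $k2^{-k}\le\mathcal E/G$. This index is $O(\log(2+G/\mathcal E))$. The reporting lag is handled as in A.3. ∎

## Appendix B. Lower bounds

Each construction is a prior over admissible instances. Its Bayes error bounds the worst-case error from below. If every rule has Bayes error at least $\varphi(t)$ at each time $t$, then the long-run mean of $\varphi$ bounds both $\mathcal R^{\rm avg}$ and $\mathcal R^{\rm pt}$ from below.

### B.1 Three linear instances

Take $\ell(x;\xi)=\xi x_1$. Suppose $F^t(x)=\varsigma\Theta(t)x_1$, where $\Theta\ge0$ and the current sign $\varsigma$ is uniform. If the laws of the usable data under the two signs are within total variation $1/2$, the Bayes error is at least $D\Theta(t)/4$. In each case below, we multiply all means by $\min\{1,G/\sup\Theta\}$ to meet the gradient bound.

*(a) Motion between arrivals.* Give client $m$ the noiseless weighted slope $\varsigma a_m\min\{d_m(t),1/\lambda_m\}$, where $d_m(t)$ is the distance to its nearest arrival time. Every sample is then zero. By regularity, the set where $d_m(t)\le1/(8\lambda_m)$ has upper density at most $1/2$. Before scaling, $\sup\Theta\le A_1$, and the lower long-run mean of $\Theta$ is at least $A_1/16$. Both risks are therefore $\gtrsim D\min\{G,A_1\}$.

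*(b) Communication.* For $\tau>0$, use the noiseless weighted slope $\varsigma_ja_m\operatorname{dist}(t,\tau\mathbb Z)$ on $(j\tau,(j+1)\tau]$, with independent signs $\varsigma_j$. No usable sample depends on the current sign. Before scaling, $\Theta$ has maximum $\bar\gamma\tau/2$ and mean $\bar\gamma\tau/4$. Both risks are $\gtrsim D\min\{G,\bar\gamma\tau\}$.

*(c) Noise at one time.* Suppose $\mathcal H\ge4A_1$, since otherwise (a) suffices. Fix $t\ge\max_mh_m$. For clients with $h_m\ge2/\lambda_m$, draw the sample at time $s$ according to
$$
w_m\xi\sim\mathcal N\bigl(\tfrac14\varsigma a_m(h_m-|s-t|)_+,\ w_m^2\sigma_m^2\bigr).
$$
All other clients produce zeros. The divergence between the two transcripts up to time $t$ is at most
$$
\sum_m2\lambda_mh_m\frac{2(a_mh_m/4)^2}{w_m^2\sigma_m^2}=\frac14\sum_m\frac{a_m^2h_m^3}{b_m}=\frac14 .
$$
Pinsker's inequality gives total variation below $1/2$. Before scaling, $\Theta(t)=\sup\Theta\ge(\mathcal H-2A_1)/4\ge\mathcal H/8$. Hence $\mathcal R^{\rm pt}_{\rm cvx}\gtrsim D\min\{G,\mathcal H\}$.

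### B.2 Hiding the end of a chain

In this subsection and the next, $K$ denotes the length of a chain. A function $\psi:\mathbb R^K\to\mathbb R$ is a *zero-chain* if $\partial_k\psi(z)=0$ whenever $k\ge2$ and $z_{k-1}=\dots=z_K=0$.

We use the extension theorem of Wells (1973) and Le Gruyer (2009). Let values $\varphi(y)\in\mathbb R$ and vectors $g(y)\in\mathbb R^d$ be given on a subset of $\mathbb R^d$. Suppose that all pairs in the subset satisfy
$$
\varphi(y')-\varphi(y)-\tfrac12\langle g(y)+g(y'),y'-y\rangle\le\frac\Lambda4\|y-y'\|^2-\frac1{4\Lambda}\|g(y)-g(y')\|^2.\tag{7}
$$
Then some function on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient has these values and gradients.

**Lemma B.1.** *Let $K=n+1\ge2$ and $\nu>0$, and let $\psi$ be a zero-chain on $\mathbb R^K$ with Lipschitz gradient. There are a dimension $d$, a finite set of keys $c$, matrices $U_c\in\mathbb R^{d\times K}$ with orthonormal columns, a differentiable loss $\ell$, and finitely supported laws $\mathcal D_c$ with the following properties.*

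1. *$\mathbb E_{\xi\sim\mathcal D_c}\ell(x;\xi)=\psi(U_c^\top x)$, and the gradient variance is at most $\nu^2$ whenever $\|x\|\le D$.*
2. *Let $c$ be uniform. If $\widehat x$ is computed from at most $n$ independent draws from $\mathcal D_c$ and independent randomness, and $\|\widehat x\|\le D$, then $\mathbb E|(U_c^\top\widehat x)_K|\le\nu$.*

*Proof.* We will choose $\pi\in(0,1)$, then $\vartheta\in(0,1)$, and then an integer $R\ge2$. Let $\beta>0$ be a smoothness constant of $\psi$. Put $\kappa=\partial_1\psi(0)$ and $\psi_0(z)=\psi(z)-\kappa z_1$. Setting the coordinates with index at least $k-1$ to zero makes $\partial_k\psi_0$ vanish, so
$$
|\partial_k\psi_0(z)|^2\le\beta^2\sum_{j\ge\max\{1,k-1\}}z_j^2,\qquad k=1,\dots,K.\tag{8}
$$

*Step 1: the frames.* Keys are strings $c\in\{\pm1\}^{R^K}$. Choose unit vectors $\phi_k(+1),\phi_k(-1)\in\mathbb R^2$ with inner product $1-R^{k-K}$. Let $\mathbb R^d$ be the orthogonal sum of $K$ copies of $(\mathbb R^2)^{\otimes R^K}$. Column $k$ of $U_c$ is $u_k(c)=\bigotimes_i\phi_k(c_i)$, placed in copy $k$.

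For keys $c,c'$ at Hamming distance $h$, put
$$
e_k=1-\langle u_k(c),u_k(c')\rangle=1-(1-R^{k-K})^h,
$$
with $e_k=0$ if $h=0$. For $h\ge1$, the map $u\mapsto1-(1-u)^h$ is increasing and concave on $[0,1]$ and vanishes at zero. Hence
$$
0\le e_k\le1,\qquad e_k\le Re_j\ \ (j\ge k-1),\qquad e_1\le hR^{1-K}.\tag{9}
$$
The last columns $u_K(c)$ are orthonormal as $c$ varies.

*Step 2: one function for all frames.* At $y=U_cz$, prescribe the value $\psi_0(z)$ and the gradient $U_cv$, where $v=\nabla\psi_0(z)$. For a second point $y'=U_{c'}z'$,
$$
\Delta^2:=\|y-y'\|^2=\sum_k\bigl[(1-e_k)(z_k-z_k')^2+e_k(z_k^2+z_k'^2)\bigr].
$$
In particular, $\|z-z'\|^2\le2\Delta^2$. By (8) and (9),
$$
\sum_ke_kv_k^2\le\beta^2KR\sum_je_jz_j^2\le\beta^2KR\,\Delta^2 .
$$
Put $\Lambda_0=3\beta\sqrt{KR}$. The prescribed gradients differ by at most
$$
\Bigl(2\sum_ke_kv_k^2\Bigr)^{1/2}+\beta\|z-z'\|\le\Lambda_0\Delta .
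$$
The Taylor remainder is
$$
\psi_0(z')-\psi_0(z)-\langle U_cv,y'-y\rangle=\bigl[\psi_0(z')-\psi_0(z)-\langle v,z'-z\rangle\bigr]+\sum_ke_kv_kz_k' .
$$
By smoothness and the Cauchy–Schwarz inequality, its absolute value is at most $\beta\Delta^2+\beta\sqrt{KR}\,\Delta^2\le\Lambda_0\Delta^2$.

Taking $\Delta=0$ shows that the prescription is consistent. The left side of (7) is half the difference of two remainders, so it is at most $\Lambda_0\Delta^2$. For $\Lambda=5\Lambda_0$, the right side is at least $\frac65\Lambda_0\Delta^2$. We obtain a single $15\beta\sqrt{KR}$-smooth function $\Psi$ with
$$
\nabla\Psi(U_cz)=U_c\nabla\psi_0(z)\qquad\text{for all }c,z.
$$

*Step 3: erased keys.* Form $\tilde c$ by erasing each entry of $c$ independently with probability $q=\vartheta/R$. Let $P_{\tilde c}$ be the block-diagonal orthogonal projection whose $k$th block is a tensor product. Its $i$th factor is $I$ if entry $i$ is erased, and $\phi_k(c_i)\phi_k(c_i)^\top$ otherwise. This matrix depends only on $\tilde c$, and $P_{\tilde c}U_c=U_c$.

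The $k$th block of $\mathbb EP_{\tilde c}$ is a tensor product of matrices with eigenvalues $1$ and $q$. It fixes $u_k(c)$ and has norm $q$ on the orthogonal complement. With $Q_c=U_cU_c^\top$, the difference $P_{\tilde c}-Q_c$ is an orthogonal projection. Therefore
$$
\mathbb E\|P_{\tilde c}x-Q_cx\|^2=x^\top(\mathbb EP_{\tilde c}-Q_c)x\le q\|x\|^2.\tag{10}
$$
Let $\tilde c^+$ be $\tilde c$ with its erased entries set to $+1$, and define
$$
\ell_0(x;\tilde c)=\Psi(P_{\tilde c}x)+\kappa\langle u_1(\tilde c^+),x\rangle,\qquad F_c(x)=\psi(U_c^\top x).
$$
We have $\nabla F_c(x)=\nabla\Psi(Q_cx)+\kappa u_1(c)$, and $P_{\tilde c}$ fixes $\nabla\Psi(Q_cx)$. Thus
$$
\nabla\ell_0(x;\tilde c)-\nabla F_c(x)=P_{\tilde c}\bigl[\nabla\Psi(P_{\tilde c}x)-\nabla\Psi(Q_cx)\bigr]+\kappa\bigl[u_1(\tilde c^+)-u_1(c)\bigr].
$$
By (9), $\mathbb E\|u_1(\tilde c^+)-u_1(c)\|^2\le2qR^KR^{1-K}=2\vartheta$. Together with (10), this gives, for $\|x\|\le D$,
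$$
\|\nabla\ell_0(x;\tilde c)-\nabla F_c(x)\|_{L^2}\le C_0\sqrt\vartheta,\qquad C_0=15\beta D\sqrt K+\sqrt2|\kappa|.\tag{11}
$$
The constant $C_0$ does not depend on $R$.

*Step 4: exact unbiasedness.* With probability $1-\pi$, a draw from $\mathcal D_c$ is an erased key, with loss $\ell_0$. With probability $\pi$, it is a flagged copy of the full key, with loss
$$
F_c(x)+\frac{1-\pi}\pi\bigl(F_c(x)-\mathbb E[\ell_0(x;\tilde c)\mid c]\bigr).
$$
In both cases the loss is a known function of the draw. Its mean is exactly $F_c$. By (11) and Jensen's inequality, its gradient variance is at most
$$
\Bigl(1-\pi+\frac{(1-\pi)^2}{\pi}\Bigr)C_0^2\vartheta\le \frac{C_0^2\vartheta}{\pi}.
$$

*Step 5: what $n$ draws leave unknown.* We may give the estimator all $n$ draws. Some draw is flagged with probability at most $n\pi$. Given that none is flagged, the number $Z$ of entries erased in all draws is binomial with mean $R^Kq^n=R\vartheta^n$. The posterior is then uniform on $2^Z$ keys. Their last columns are orthonormal, so Bessel's inequality gives
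$$
\mathbb E\langle u_K(c),\widehat x\rangle^2\le D^2\bigl(n\pi+\mathbb E2^{-Z}\bigr)\le D^2\bigl(n\pi+e^{-R\vartheta^n/2}\bigr).
$$
Choose $\pi$ with $D^2n\pi\le\nu^2/2$, then $\vartheta$ with $C_0^2\vartheta/\pi\le\nu^2$, and finally $R$ with $D^2e^{-R\vartheta^n/2}\le\nu^2/2$. ∎

### B.3 Proof of Theorem 5.1

The upper bounds are Theorems 4.2 and 4.3. Section B.1 gives every lower-bound term except $\mathcal U$, using convex sample losses. A maximum of at most four terms is comparable to their sum, so it remains to treat $\mathcal U$.

If $K_\star<5$, then $\mathcal U\le\sqrt5A_1$, and B.1(a) suffices. Otherwise put $K=\lfloor K_\star\rfloor$ and $n=K-1\ge4$.

**The chain.** For $r>0$, let $\chi=r/(2K^{3/2})$ and
$$
\psi_r(z)=\max_{p\ge0,\ \sum_kp_k=1}\Bigl\{-\sum_{k=1}^Kp_k(z_k+k\chi)-\frac\chi2\|p\|^2\Bigr\}.
$$
The maximizer $p(z)$ is the projection of $(-z_k/\chi-k)_k$ onto the simplex, and $\nabla\psi_r=-p$. Thus $\psi_r$ is convex, $1$-Lipschitz, and $1/\chi$-smooth.

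The projection has the form $p_k=(-z_k/\chi-k-u)_+$ for a scalar $u$. If $z_{k-1}=z_k=0$ and $p_k>0$, then $p_{k-1}=p_k+1>1$, which is impossible. So $\psi_r$ is a zero-chain.

Choosing the last vertex of the simplex gives $\psi_r(z)\ge-z_K-K\chi-\chi/2$. Also $\psi_r(r\mathbf 1/\sqrt K)\le-r/\sqrt K-\chi$. Hence, for every $z\in\mathbb R^K$,
$$
\psi_r(z)-\psi_r(r\mathbf 1/\sqrt K)\ge\frac r{2\sqrt K}-z_K.\tag{12}
$$

**The streams.** Set
$$
r_m=\frac{D\alpha_m}{2A_2},\qquad T_m=\frac n{2\lambda_m},\qquad \zeta_m(t)=\gamma_m\operatorname{dist}(t,T_m\mathbb Z).
$$
Apply Lemma B.1 to $\psi_{r_m}$ with
$$
\nu_m=\min\Bigl\{\frac{r_m}{4\sqrt K},\ \frac{2\sigma_m}{\gamma_mT_m}\Bigr\},
$$
and call the resulting loss $\ell_m$. Write $x=(x^{(1)},\dots,x^{(M)})$ for a point in the orthogonal sum of the resulting spaces.

For each client and each block $(jT_m,(j+1)T_m]$, draw an independent uniform key. A sample at time $t$ is the triple $(m,\zeta_m(t),\xi)$, where $\xi$ is drawn from the law of the current key $c$. Its loss is $\zeta_m(t)\ell_m(x^{(m)};\xi)$. For each fixed array of keys the samples are independent, and
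$$
f_m^t(x)=\zeta_m(t)\,\psi_{r_m}(U_c^\top x^{(m)}).
$$

**Admissibility.** Each $f_m^t$ is convex. The gradient variance is at most $\zeta_m(t)^2\nu_m^2\le\sigma_m^2$. The drift bound holds because $\|\nabla\psi_{r_m}\|\le1$, while $\zeta_m$ is $\gamma_m$-Lipschitz and vanishes whenever the key changes.

We have $w_m\zeta_m\le n\alpha_m/4$, and the clients act on orthogonal subspaces. Therefore $\|\nabla F^t\|\le nA_2/4\le G$. The smoothness constant of $F^t$ is at most
$$
\max_m\frac{n\alpha_m}4\cdot\frac{2K^{3/2}}{r_m}\le\frac{K^{5/2}A_2}D\le L .
$$

**The error.** Since $T_m\ge2/\lambda_m$, a block contains at most $n$ arrivals at its client. All other data are independent of that block's key and draws. By Lemma B.1, every rule satisfies $\mathbb E|(U_c^\top x_t^{(m)})_K|\le r_m/(4\sqrt K)$ at every time.

The comparator with components $r_mU_c\mathbf 1/\sqrt K$ is feasible, because $\sum_mr_m^2=D^2/4$. By (12), the Bayes error at time $t$ is at least
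$$
\sum_mw_m\zeta_m(t)\frac{r_m}{4\sqrt K}.
$$
The long-run mean of $w_m\zeta_m$ is $n\alpha_m/8$. The displayed bound therefore has long-run mean
$$
\frac{nDA_2}{64\sqrt K}\ge\frac{D\,\mathcal U}{100},
$$
where we used $n\ge4K/5$ and $K\ge5K_\star/6$. This bounds both risks and completes the proof. ∎

### B.4 Proof of Proposition 5.2

Let $K$ be the number of rounds. The algorithm follows the recursion of Lemma A.1(a) with some $\eta\le1/(4L)$, so its output is
$$
x^K=\sum_{k=1}^K\frac{2k}{K(K+1)}v^k.
$$
Choose a unit vector $u$ with $\langle u,x_\circ\rangle\ge0$. For the objective $\Theta\langle u,x\rangle$, every point within $D/4$ of $x_\circ$ has gap at least $D\Theta/4$.

First take the constant slope $\Theta=\min\{G,LD/K^2\}$. Then $\|v^k-x_\circ\|\le\Theta K(K+1)/(8L)\le D/4$ for all $k$, so the gap is at least $D\Theta/4$.

Next suppose $K\ge32$ and fix a large time $t$. Give client $m$ the weighted slope $a_m(K/(16\lambda_m)-|s-t|)_+$ at time $s$, scaled down if the bound $G$ requires it. At most $K/8$ of its samples up to time $t$ are nonzero. Those in the frozen buffer lie in its last $\lfloor K/8\rfloor$ batches.

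All earlier $v^k$ therefore equal $x_\circ$, and the remaining ones carry weight at most $1/4$. Thus $\|x^K-x_\circ\|\le D/4$, while the slope at time $t$ is $\min\{G,KA_1/16\}$. For $K<32$, B.1(a) gives a bound of the same order.

The worst-case error is consequently $\gtrsim D\min\{G,LD/K^2+KA_1\}$. Finally, $LD/K^2+KA_1\ge(LD)^{1/3}A_1^{2/3}$. ∎

### B.5 Proof of Proposition 5.3

Let $m$ be the restricted client. Use the chain of B.3 with $K=n+1$ and $r=D/2$, and put $\zeta=\min\{G,LD/(4K^{3/2})\}$. Apply Lemma B.1 with $\nu=\min\{r/(4\sqrt K),w_m\sigma_m/\zeta\}$.

Draw one uniform key for all time. Give client $m$ the loss $\zeta\ell/w_m$, and give the other clients zero loss. This instance is stationary and admissible. Each report depends on at most $n$ draws, so (12) gives Bayes error at least
$$
\frac{\zeta D}{8\sqrt K}\gtrsim D\min\{LD/n^2,\ G/\sqrt n\}
$$
at every time. The second inequality of the proposition follows from $LD\ge\mathcal UK_\star^2$ and $G\ge\mathcal U\sqrt{K_\star}$. ∎
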